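# THE SMALLEST ATTAINABLE BIAS IN NONPARAMETRIC ESTIMATION OF MEAN-SQUARED PREDICTION ERROR FOR NESTED-ERROR REGRESSION

Claude

*Autonomous unpublished manuscript*

Hall and Maiti showed that, in a nested-error regression model with $n$ clusters and unknown error distributions having all moments finite, the mean-squared error of the empirical best linear unbiased predictor can be estimated with bias $O(n^{-2})$. We determine how small this bias can be made. When the errors have $p\ge2$ bounded moments, an explicit estimator has bias $O(n^{-p/2})$, and no estimator can guarantee a smaller order. Thus four moments are exactly what the rate $n^{-2}$ requires. For tails of order $\exp(-|x|^\alpha)$, where $0<\alpha<1$, the logarithm of the smallest bias is of order $-n^{\alpha/2}$. The estimator works by transplanting random effects between clusters, and it is root-$n$ consistent under four moments. The lower bounds come from pairs of models that give the data the same distribution but give the predictor different mean-squared errors.

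**1. Introduction.** In small-area estimation, the nested-error model of Battese, Harter and Fuller [1] is a standard means of predicting cluster means. The usual predictor, the empirical BLUP, can be written down without knowing the distributions of the cluster effects or of the unit errors. Its mean-squared error depends on both distributions, and estimators of it are customarily judged by the order of their bias.

In this paper we find the best order that can be guaranteed when both distributions are unknown. First, for each $p\ge2$ we construct an estimator whose bias is $O(n^{-p/2})$, uniformly over distributions with bounded $p$th moments. Under stretched-exponential tails the bias becomes stretched-exponentially small. Second, we give matching lower bounds, which apply to all estimators regardless of their variance. Third, we obtain bias $O(n^{-2})$ from four moments even when the cluster effect vanishes.

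Prasad and Rao [18] and Das, Jiang and Rao [5] obtained bias $o(n^{-1})$ under normality, and Jiang, Lahiri and Wan [11] did so by the jackknife in parametric models. Lahiri and Rao [14], Sugasawa and Kubokawa [22] and Chen, Lahiri and Rao [4] reached that order under moment assumptions. Rao and Rao [19] give a recent review. The work closest to ours is that of Hall and Maiti [8], whose model and predictor we adopt. Their moment-matching double bootstrap has bias $O(n^{-2})$ when all moments are finite. We know of no smaller published bound in their setting, and of no published lower bound. Under their conditions, with a nondegenerate cluster effect, our method attains every polynomial order.

Our construction adds a residual from a donor cluster to the cluster of interest, and uses a second observation from the donor in place of the unobserved effect. It has several antecedents. It is a sample-space counterpart of the characteristic-function identities of Kotlarski [13] and Li and Vuong [15]. Ignatiadis et al. [9] use a held-out replicate as a proxy for a latent mean, and Oliveira, Lei and Tibshirani [17] estimate risk by adding noise to Gaussian data. High-order bias reduction for smooth functionals is studied by Koltchinskii [12] and by Chang and Kuchibhotla [3].

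The empirical BLUP is not smooth, because one variance estimator is truncated at zero, and the truncation determines our rates. A single error of size $n^{1/2}$ can carry the variance estimator to the truncation point. There the predictor responds to features of the error distributions that the data need not identify. That zeros of characteristic functions can obstruct identification is well known [6, 13], and high-frequency perturbations are standard in lower bounds for deconvolution [2, 7]. We use these ideas to measure the effect on mean-squared prediction error.

## 2. Methodology.

2.1. *Model.* The observations are

$$
(2.1)\qquad Y_{lj}=z_{lj}'\theta+U_l+s_{lj}V_{lj},\qquad 1\le l\le n,\quad 1\le j\le n_l .
$$

Here $z_{lj}=(1,X_{lj}')'$ and $\theta=(\mu,\beta')'$, and the $r$-vectors $X_{lj}$ and scalars $s_{lj}$ are known and treated as fixed. The $U_l$'s and $V_{lj}$'s are mutually independent copies of centered variables $U$ and $V$, with variances $\sigma_U^2$ and $\sigma_V^2$. Put $N=\sum_l n_l$, and let $Y$ be the $N$-vector of responses, with cluster subvectors $Y_l$. The quantity to be predicted is $\Theta_i=\underline z_i'\theta+U_i$, where $\underline z_i=n_i^{-1}\sum_jz_{ij}$.

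2.2. *The predictor.* Let $a_l=\sum_js_{lj}^{-2}$, and let $\bar Y_l$, $\bar X_l$ and $\bar z_l$ be cluster means with weights $s_{lj}^{-2}/a_l$. Define

$$
q_1(Y)=\min_\beta\sum_{l,j}s_{lj}^{-2}\{Y_{lj}-\bar Y_l-(X_{lj}-\bar X_l)'\beta\}^2,\qquad
q_2(Y)=\min_\theta\sum_{l,j}s_{lj}^{-2}(Y_{lj}-z_{lj}'\theta)^2,
$$

and $Q=q_2-\kappa q_1$, where $\kappa=(N-r-1)/(N-n-r)$. The unbiased estimators of Stukel and Rao [21], with the intercept counted among the regressors, are

$$
(2.2)\qquad \tilde\sigma_V^2=\frac{q_1}{N-n-r},\qquad \tilde\sigma_U^2=\frac{Q}{K_0},
$$

where $K_0=\sum_la_l-\sum_la_l^2\bar z_l'(\sum_{k,j}s_{kj}^{-2}z_{kj}z_{kj}')^{-1}\bar z_l$. As in [8], we form $\hat\sigma_V^2$ and $\hat\sigma_U^2$ by replacing $q_1$ with $\max(q_1,\delta_n)$, for a ridge $0<\delta_n\le1$, and truncating the estimator of $\sigma_U^2$ at zero. Put $\hat\tau=\hat\sigma_V^2/(\hat\sigma_U^2+\hat\sigma_V^2)$.

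Let $\lambda_l(\tau)=a_l/\{\tau+(1-\tau)a_l\}$ and $\rho(\tau)=(1-\tau)\lambda_i(\tau)$. Let $\hat\theta(\tau)$ be the generalized least-squares estimator computed as though $\sigma_V^2/(\sigma_U^2+\sigma_V^2)=\tau$, and set

$$
\Phi(\tau;Y)=\underline z_i'\hat\theta(\tau)+\rho(\tau)\{\bar Y_i-\bar z_i'\hat\theta(\tau)\}.
$$

The empirical BLUP and its mean-squared error are

$$
g(Y)=\Phi\{\hat\tau(Y);Y\},\qquad \mathrm{MSE}_i=E\{g(Y)-\Theta_i\}^2 .
$$

2.3. *Transplanting a random effect.* Fix $i$ and an integer $2\le K\le n^{1/2}$. A *frame* is a set of at most $r+1$ clusters over which $\sum z_{lj}z_{lj}'$ has its eigenvalues above a fixed positive constant. Using only the design, choose $K$ disjoint *blocks* of clusters, none containing $i$. Block $k$ is the disjoint union of a donor cluster $d(k)$ and two frames $\mathcal A_k$ and $\mathcal B_k$. Divide the remaining clusters, other than $i$, into two halves $\mathcal H_1$ and $\mathcal H_2$. Section 5.1 specifies these choices.

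Let $t_k^{\mathcal A}$ and $t_k^{\mathcal B}$ be the least-squares estimators of $\theta$ from the two frames. Form a new data vector $T_kY$ by making two changes:

- Add $Y_{d(k)1}-z_{d(k)1}'t_k^{\mathcal B}$ to every response in cluster $i$.
- Replace each response in the donor cluster and in $\mathcal A_k$ by its fitted value $z_{lj}'t_k^{\mathcal B}$.

Then $T_kY=Y+w_k$, where $w_k$ is a linear function of the errors in block $k$ alone. In particular, the maps $T_k$ commute. From the original data, compute

$$
\Theta^{(k)}=Y_{d(k)2}+(\underline z_i-z_{d(k)2})'t_k^{\mathcal A}.
$$

Our method rests on the identity

$$
(2.3)\qquad E(\Theta^{(k)}-\Theta_i\mid T_kY)=0 .
$$

To verify it, write

$$
\Theta^{(k)}-\Theta_i=(U_{d(k)}-U_i)+s_{d(k)2}V_{d(k)2}+(\underline z_i-z_{d(k)2})'(t_k^{\mathcal A}-\theta).
$$

The last two terms are centered and independent of $T_kY$. The vector $T_kY$ involves $U_i$ and $U_{d(k)}$ only through their sum, so the first term has conditional mean zero by exchangeability.

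2.4. *A pilot predictor.* To control variability we apply (2.3) only to the difference between $g$ and a simpler predictor. Let $\check\tau$ be the version of $\hat\tau$ computed from $\mathcal H_1$, and put $\check\rho=\rho(\check\tau)$. Let $\check\theta$ be the least-squares estimator from $\mathcal H_2$, with weights $s_{lj}^{-2}$. Its covariance matrix is $\sigma_U^2\Sigma_U+\sigma_V^2\Sigma_V$, for known matrices $\Sigma_U$ and $\Sigma_V$. With $e=\underline z_i-\check\rho\bar z_i$, define

$$
\check\Theta=\check\rho\bar Y_i+e'\check\theta,\qquad
\check m=\{(1-\check\rho)^2+e'\Sigma_Ue\}\tilde\sigma_{U,2}^2+\{\check\rho^2a_i^{-1}+e'\Sigma_Ve\}\tilde\sigma_{V,2}^2,
$$

where $\tilde\sigma_{U,2}^2$ and $\tilde\sigma_{V,2}^2$ are the estimators (2.2) computed from $\mathcal H_2$. Conditioning on the data in $\mathcal H_1$ gives $E\check m=E(\check\Theta-\Theta_i)^2$ exactly.

2.5. *Estimators of $\mathrm{MSE}_i$.* Regard $h=g-\check\Theta$ as a function of the data vector. Put

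$$
h_0=h,\qquad h_k=h_{k-1}-h_{k-1}\circ T_k,\qquad \xi=\underline z_i'\check\theta .
$$

Our estimator is

$$
(2.4)\qquad \widehat{\mathrm{MSE}}_i=\check m+h(Y)^2+2h(Y)(\check\Theta-\xi)-2\sum_{k=1}^K(\Theta^{(k)}-\xi)\,h_{k-1}(T_kY).
$$

Its bias has a closed form. Expanding the square gives

$$
\mathrm{MSE}_i=E\check m+Eh^2+2E\{h(\check\Theta-\xi)\}-2E\{h(\Theta_i-\xi)\}.
$$

Also $h=\sum_{k\le K}h_{k-1}\circ T_k+h_K$, and $\xi$ is unchanged by each $T_k$. Hence, by (2.3),

$$
(2.5)\qquad E(\widehat{\mathrm{MSE}}_i)-\mathrm{MSE}_i=2E\{(\Theta_i-\xi)h_K(Y)\}.
$$

Up to sign, $h_K$ is a mixed difference of $h$ in the directions $w_1,\ldots,w_K$. Since $\check\Theta$ is affine in the coordinates altered by the $T_k$'s, differences of $h$ of order two or more equal those of $g$.

When fewer than three moments are available we need to remove large values of $U_i$ from (2.5). Let $\varphi$ be the median of $0$, $Y_{i1}-z_{i1}'\check\theta$ and $Y_{i2}-z_{i2}'\check\theta$, and define

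$$
\widehat{\mathrm{MSE}}{}_i^{\rm med}=\widehat{\mathrm{MSE}}_i-2\varphi\,h_K(Y).
$$

Its bias is given by (2.5) with $\Theta_i-\xi-\varphi$ in place of $\Theta_i-\xi$.

**3. Computational properties.** Either estimator needs $2^K$ evaluations of the predictor and no simulation. For bias $O(n^{-2})$ we may take $K=5$, which means 32 evaluations per cluster. Averaging over several choices of blocks preserves all the bounds below.

If $K$ grows with $n$, the sum in (2.4) can be stopped at an independent random index, as in Rhee and Glynn [20]. Let term $k>2$ be reached with probability $3^{2-k}$, and divide it by that probability. The expected number of evaluations is then bounded. Each term keeps its mean and its mean absolute value, so Theorem 1 continues to apply.

Unlike the modified estimator in Section 3 of [8], ours is not guaranteed to be positive. Our results are asymptotic, and we have not conducted a simulation study.

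## 4. Theoretical properties.

4.1. *Upper bounds.* We assume that, for a constant $C_0$:

(4.1) (a) $2\le n_l\le C_0$; (b) $C_0^{-1}\le s_{lj}\le C_0$ and $\|X_{lj}\|\le C_0$; (c) the eigenvalues of $n^{-1}\sum_{l,j}s_{lj}^{-2}(X_{lj}-\bar X_l)(X_{lj}-\bar X_l)'$ are at least $C_0^{-1}$.

Under the random-design assumptions of [8], these conditions hold almost surely for all large $n$. Indeed, the matrix in (c) dominates a constant multiple of $n^{-1}\sum_l(X_{l1}-X_{l2})(X_{l1}-X_{l2})'$, to which the strong law applies.

Fix $M$. Let $\mathcal F_p$ be the class of pairs of centered distributions satisfying

$$
\sigma_U^2\ge M^{-1},\qquad E|V|\ge M^{-1},\qquad E|U|^p+E|V|^p\le M .
$$

Define $\mathcal W_\alpha$ by changing the last condition to $E\exp(|U|^\alpha)+E\exp(|V|^\alpha)\le M$. Below, $c$ and $C$ are positive constants that may depend on $C_0$, $r$, $M$, $p$ and $\alpha$, and on $K$ when it is fixed. All bounds hold for sufficiently large $n$, uniformly in $i$ and $\theta$.

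**THEOREM 1.** *Assume (4.1).*

(i) *Let $p\ge2$, fix $K\ge p+1$, and put $\epsilon_n=n^{-\min(1/2,\,1-2/p)}$. Uniformly over $\mathcal F_p$,*

$$
|E(\widehat{\mathrm{MSE}}{}_i^{\rm med})-\mathrm{MSE}_i|\le Cn^{-p/2},\qquad
E|\widehat{\mathrm{MSE}}{}_i^{\rm med}-\mathrm{MSE}_i|\le C\epsilon_n .
$$

*If $p\ge3$, the same bounds hold for $\widehat{\mathrm{MSE}}_i$.*

(ii) *Let $0<\alpha\le1$ and $K=\lfloor c_*n^{\alpha/2}\rfloor$, with $c_*>0$ a sufficiently small constant. Uniformly over $\mathcal W_\alpha$,*

$$
|E(\widehat{\mathrm{MSE}}_i)-\mathrm{MSE}_i|\le C\exp(-cn^{\alpha/2}),\qquad
E|\widehat{\mathrm{MSE}}_i-\mathrm{MSE}_i|\le Cn^{-1/2}.
$$

The conditions of [8] permit $\sigma_U=0$, but expansion (4.3) of that paper fails in this case. To see this, take $n_l=2$, $s_{lj}=1$ and $V$ standard normal. Then $\tilde\sigma_U^2=n^{-1}\sum_lV_{l1}V_{l2}+O_p(n^{-1})$. The naive estimator $\hat\sigma_U^2\hat\sigma_V^2/(2\hat\sigma_U^2+\hat\sigma_V^2)$, multiplied by $n^{1/2}$, therefore converges in distribution to the positive part of a standard normal variable. By Fatou's lemma its mean is at least $cn^{-1/2}$, whereas the expansion would make it $O(n^{-1})$. Our estimator retains bias $O(n^{-2})$ here.

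**THEOREM 2.** *Assume (4.1), fix $K\ge5$, and suppose that $\sigma_U=0$, $E|V|\ge M^{-1}$ and $EV^4\le M$. Then $|E(\widehat{\mathrm{MSE}}_i)-\mathrm{MSE}_i|\le Cn^{-2}$.*

Thus the single estimator (2.4), with $K=5$, has bias $O(n^{-2})$ for every pair of distributions with finite fourth moments and $\sigma_V>0$. We do not claim uniformity as $\sigma_U$ tends to zero.

4.2. *Lower bounds.* The next result shows that $\mathrm{MSE}_i$ need not be identifiable, and that the ambiguity can be as large as the bias in Theorem 1.

**THEOREM 3.** *Assume (4.1), with $n_l=2$, $s_{l1}=2$ and $s_{l2}=1$ for all $l$. Let $p\ge2$, and let $M$ be sufficiently large. For all large $n$, there are two members of $\mathcal F_p$, each with all moments finite, under which $Y$ has the same distribution but the values of $\mathrm{MSE}_i$ differ by at least $cn^{-p/2}$. For $0<\alpha<1$ the same holds in $\mathcal W_\alpha$, with a difference of at least $\exp(-Cn^{\alpha/2})$.*

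An estimator has the same mean under the two models, so under one of them its absolute bias is at least half the difference. For these designs, Theorems 1 and 3 give

$$
\inf_T\sup_{\mathcal F_p}|ET-\mathrm{MSE}_i|\asymp n^{-p/2},\qquad
-\log\inf_T\sup_{\mathcal W_\alpha}|ET-\mathrm{MSE}_i|\asymp n^{\alpha/2},
$$

for $p\ge2$ and $0<\alpha<1$, where $T$ ranges over all estimators. In particular, bias $O(n^{-2})$ can be guaranteed over $\mathcal F_p$ under (4.1) if and only if $p\ge4$. This is a worst-case statement about designs, and particular designs may admit smaller bias.

## 5. Proofs.

5.1. *Preliminaries.* The prediction error and both estimators are invariant under $Y_{lj}\mapsto Y_{lj}+z_{lj}'t$, so we take $\theta=0$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the $\ell_1$ norm.

Conditions (4.1) imply $\sum z_{lj}z_{lj}'\ge cnI$, and this persists after $O(n^{1/2})$ clusters are deleted. Given any proper subspace, some remaining $z_{lj}$ therefore lies at distance at least $c$ from it. Choosing $r+1$ such vectors in succession gives a frame, and repetition gives all the blocks. By Chebyshev's inequality, a random division of the other clusters has, with positive probability, two parts of size at least $n/3$, each satisfying (4.1) with a larger constant. Fix such a division as $\mathcal H_1,\mathcal H_2$, and put $\mathcal H=\mathcal H_1\cup\mathcal H_2$.

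For $m=1,2$ we have

$$
(5.1)\qquad q_m(y)=\sum_lq_{ml}(y_l)-(\mathbf Z_m'y)'\mathbf G_m^{-1}(\mathbf Z_m'y).
$$

The $q_{ml}$'s are quadratic forms with bounded coefficients. The matrices $\mathbf Z_1$ and $\mathbf Z_2$ have rows $s_{lj}^{-2}(X_{lj}-\bar X_l)'$ and $s_{lj}^{-2}z_{lj}'$, and the Gram matrices satisfy $\|\mathbf G_m^{-1}\|\le C/n$. Also $K_0=\sum a_l+O(1)$ and $\kappa\asymp1$. Put $Q_l=q_{2l}-\kappa q_{1l}$.

Let $R$ equal $Y$ on $\mathcal H$ and zero elsewhere, and put $\varrho=n^{-1/2}\|R\|$. By (5.1), if $u$ and $w$ vanish on $\mathcal H$, the associated bilinear forms satisfy

$$
(5.2)\qquad |q_m(R,w)|\le C\varrho|w|,\qquad |q_m(u,w)|\le C|u||w|.
$$

**LEMMA 1.** *Suppose $\sigma_U^2+\sigma_V^2\le C$ and $E|V|\ge M^{-1}$. There is an event $\mathcal E$, determined by $R$, on which $q_1(y)\ge cn$ for every $y$ agreeing with $R$ on $\mathcal H$. It satisfies $E\{(1+\varrho^2)1_{\mathcal E^c}\}\le Ce^{-cn}$.*

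PROOF. Form disjoint groups of $r+1$ clusters from $\mathcal H$. In each group choose a unit vector $(\gamma_l)$ with $\sum\gamma_l(X_{l1}-X_{l2})=0$, and form the contrast $\sum\gamma_l(Y_{l1}-Y_{l2})$. Then $q_1(y)$ is at least a constant multiple of the sum of the squared contrasts.

The contrasts are independent and have bounded variances. By Jensen's inequality their mean absolute values are at least $cE|V|$. By the Paley–Zygmund inequality, each exceeds $c$ in absolute value with probability at least some $c'>0$. Let $\mathcal E$ be the event that a fraction at least $c'/2$ of them do so. Hoeffding's inequality gives $P(\mathcal E^c)\le Ce^{-cn}$, even conditionally on any one group. Apply this to each summand of $\varrho^2$. ∎

**LEMMA 2.** *We have $\Phi(\tau;y)=\rho(\tau)\bar y_i+\sum_{l,j}c_{lj}(\tau)y_{lj}$, where $\rho$ and the $nc_{lj}$'s are holomorphic and uniformly bounded on a fixed complex neighborhood of $[0,1]$. Moreover, $g$ is $C$-Lipschitz along every segment on which $q_1>1$.*

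PROOF. Put $\pi_l=\lambda_l/\sum_k\lambda_k$ and $\tilde X_l=\bar X_l-\sum_k\pi_k\bar X_k$. The normal equations give

$$
\hat\beta=\Big(\mathbf G_1+\tau\sum_l\lambda_l\tilde X_l\tilde X_l'\Big)^{-1}\Big(\mathbf Z_1'y+\tau\sum_l\lambda_l\tilde X_l\bar y_l\Big),\qquad
\hat\mu=\sum_l\pi_l(\bar y_l-\bar X_l'\hat\beta).
$$

For $\tau\in[0,1]$ we have $c\le\lambda_l\le C$, and the matrix being inverted is at least $cnI$. A complex displacement of $\tau$ of size $\varepsilon$ changes $\lambda_l$ by $O(\varepsilon)$ and the matrix by $O(n\varepsilon)$. This proves the first assertion. On a smaller neighborhood, it follows that

$$
(5.3)\qquad |\Phi(\tau;y)|+|\partial_\tau\Phi(\tau;y)|\le C(\|y_i\|+n^{-1/2}\|y\|).
$$

The derivative $\partial_\tau\Phi$ is unchanged when $y$ is replaced by its regression residual, so also $|\partial_\tau\Phi|\le Cq_2(y)^{1/2}$. When $q_1>1$ the ridge is inactive, and

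$$
(5.4)\qquad \hat\tau=\frac{x}{x+\kappa_1(1-\kappa x)_+},\qquad x=\frac{q_1}{q_2}\in[0,1],\qquad \kappa_1=\frac{N-n-r}{K_0}\asymp1 .
$$

The denominator is bounded away from zero, so $\hat\tau$ is Lipschitz in $x$. Since $\|\nabla x\|\le Cq_2^{-1/2}$, the chain rule completes the proof. ∎

5.2. *Bounds for mixed differences.* Let $W_0=1+\sum_j|V_{ij}|$. For $k\ge1$, let $W_k$ be one plus the sum of the absolute values of all the $U$'s and $V$'s in block $k$. Put

$$
W=\sum_{k=0}^KW_k,\qquad \Lambda=|U_i|+W .
$$

The variables $R,U_i,W_0,\ldots,W_K$ are independent, and $|w_k|\le CW_k$. Each point of the parallelepiped

$$
\Pi=\Big\{Y+\sum_kt_kw_k:\ 0\le t_k\le1\Big\}
$$

has the form $R+u$. Here $u=U_i\mathbf 1_i+v$ vanishes on $\mathcal H$, the vector $\mathbf 1_i$ is the indicator of cluster $i$, and $|v|\le CW$. Let $\mathcal C$ be the event that $Q$ takes both positive and negative values on $\Pi$.

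**LEMMA 3.** *Let $D$ be the mixed difference of $g$ over a face of $\Pi$, in the directions $w_m$, $m\in S$, where $S$ has $k\ge2$ elements. Then*

$$
(5.5)\qquad |D|\le C2^k(\Lambda+\varrho)\qquad\text{always},
$$

$$
(5.6)\qquad |D|\le C(n^{1/2}+\Lambda+\varrho)(Ckn^{-1/2})^k\prod_{m\in S}W_m\qquad\text{on }\mathcal E\setminus\mathcal C,
$$

$$
(5.7)\qquad |D|\le C2^k\min\{1,\,n^{-1}(\Lambda+\varrho)^2\}\min_{m\in S}W_m\qquad\text{on }\mathcal E .
$$

*The constants do not depend on $k$ or $K$.*

PROOF. Bound (5.5) follows from (5.3).

Consider $\mathcal E\setminus\mathcal C$. If $Q\le0$ on $\Pi$, then $g$ is linear there and $D=0$. Otherwise $Q\ge0$ on $\Pi$, and $g$ agrees on $\Pi$ with the function $\tilde g$ obtained by omitting the positive part in (5.4). For $y\in\Pi$ and complex $\zeta$ with $\|\zeta\|\le\varepsilon n^{1/2}$, Lemma 1 gives

$$
|q_m(y+\zeta)-q_m(y)|\le C\varepsilon q_2(y).
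$$

Thus $x$, and the resulting value of $\tau$, change by $O(\varepsilon)$. For small fixed $\varepsilon$, Lemma 2 shows that $\tilde g$ is holomorphic on this ball and bounded by $C(n^{1/2}+\Lambda+\varrho)$. Apply Cauchy's inequality, with radius $\varepsilon n^{1/2}/(k\|w_m\|)$ in direction $w_m$, and integrate the mixed derivative over the face. This gives (5.6).

For (5.7), write $D$ as a signed sum of $2^{k-1}$ first differences in any one direction $w_m$. By Lemma 2 each is at most $CW_m$. Next, put $\tau_0=\hat\tau(R)$. Subtracting the linear function $\Phi(\tau_0;\cdot)$ from $g$ does not change $D$. At $y=R+u$, the derivative of $g-\Phi(\tau_0;\cdot)$ in the direction $w=w_m$ is

$$
\partial_\tau\Phi(\hat\tau;y)\,\partial_w\hat\tau+\Phi(\hat\tau;w)-\Phi(\tau_0;w),
$$

almost everywhere along the segment. By (5.2), (5.4) and Lemma 1,

$$
|\partial_w\hat\tau|\le Cn^{-1}|w|(|u|+\varrho),\qquad |\hat\tau-\tau_0|\le Cn^{-1}|u|(|u|+\varrho).
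$$

By (5.3), the derivative is therefore at most $Cn^{-1}W_m(\Lambda+\varrho)^2$ in absolute value. ∎

We now locate the event $\mathcal C$, using two tail bounds. Let $\bar\zeta=n^{-1}\sum\zeta_l$, where the sum has at most $n$ independent centered terms, and fix $t>0$. If $E|\zeta_l|^q\le C$ for some $q\ge1$, then

$$
(5.8)\qquad E\{(1+|\bar\zeta|)1(|\bar\zeta|>t)\}\le Cn^{1-q}.
$$

For $q\le2$ this follows from the inequality $E|\sum\zeta_l|^q\le2\sum E|\zeta_l|^q$ of [23]. For $q>2$ it follows by integrating the Fuk–Nagaev inequality [16],

$$
P\Big(\Big|\sum\zeta_l\Big|>x\Big)\le Cnx^{-q}+2\exp(-cx^2/n).
$$

If instead $E\exp(c|\zeta_l|^{\alpha/2})\le C$, where $\alpha\le1$, then

$$
(5.9)\qquad P(|\bar\zeta|>t)\le C\exp(-cn^{\alpha/2}).
$$

To see this, discard terms exceeding $n$ in absolute value, which alters the sum with probability at most $Cn\exp(-cn^{\alpha/2})$. At $\pm\lambda$, where $\lambda=c'n^{\alpha/2-1}$ and $c'$ is small, each truncated term has moment generating function at most $\exp(C\lambda^2)$. Since $n\lambda^2\le C$, Markov's inequality gives (5.9).

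**LEMMA 4.** *Consider the class $\mathcal F_p$ or $\mathcal W_\alpha$. There are constants $c_1,C_1,\eta>0$ such that the event $\mathcal G=\{Q(R)\ge c_1n,\ \varrho\le C_1\}$ satisfies*

$$
\mathcal C\subseteq\mathcal G^c\cup\{W>\eta n^{1/2}\}.
$$

*Over $\mathcal F_p$ we have $E\{(1+\varrho^2)1_{\mathcal G^c}\}\le Cn^{1-p/2}$. Over $\mathcal W_\alpha$ we have $P(\mathcal G^c)\le C\exp(-cn^{\alpha/2})$.*

PROOF. Since $EQ(Y)=K_0\sigma_U^2$, (5.1) gives $\sum_{l\in\mathcal H}EQ_l(Y_l)=K_0\sigma_U^2+O(K)\ge cn$. Take $c_1$ small and $C_1$ large. On $\mathcal G^c$, one of $n^{-1}\sum_{\mathcal H}Q_l(Y_l)$, $\varrho^2$ and the components of $n^{-1}\mathbf Z_2'R$ must differ from its mean by at least a fixed constant. The probability bounds follow from (5.8), with $q=p/2$, and from (5.9).

For the inclusion, note that $q_1$ is unaffected by adding $U_i\mathbf 1_i$, while $q_2(\mathbf 1_i)=a_i-O(n^{-1})\ge c$. On $\mathcal G$, (5.2) therefore gives, for $y\in\Pi$,

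$$
q_1(y)\le q_1(R)+CW^2,\qquad q_2(y)\ge q_2(R)+cU_i^2-C|U_i|-CW^2 .
$$

Hence $Q(y)\ge c_1n-CW^2$, however large $U_i$ may be. This is positive when $W\le\eta n^{1/2}$ and $\eta$ is small. ∎

5.3. *Proof of Theorem 1.* Let $A$ denote $|\Theta_i-\xi|$ or $|\Theta_i-\xi-\varphi|$, according to the estimator. By (2.5), the absolute bias is at most $2E(A|h_K|)$.

In the first case put $B=|U_i|$. In the second, let $B$ be the second largest of $|U_i|$, $|V_{i1}|$ and $|V_{i2}|$. Since $u-\operatorname{med}(0,u+v_1,u+v_2)=\operatorname{med}(u,-v_1,-v_2)$, in both cases

$$
A\le C(B+\|\check\theta\|)\le C(|U_i|+W_0+\varrho).
$$

Lemma 1, (5.5), (5.6) and independence now give

$$
(5.10)\qquad E(A|h_K|1_{\mathcal E^c})\le Ce^{-cn},\qquad
E(A|h_K|1_{\mathcal E\setminus\mathcal C})\le Cn^{1/2}(CKn^{-1/2})^K .
$$

Only second moments are needed here, because no variable appears to a power above two when the products are expanded. Positivity of $\sigma_U$ has not been used.

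*Bias in part* (i). Both bounds in (5.10) are $O(n^{-p/2})$, since $K\ge p+1$. Put $W_*=\min(W_1,W_2)$. Using $\|\check\theta\|\le1+\|\check\theta\|^p$, (5.7) and Lemma 4, we obtain

$$
\begin{aligned}
(5.11)\qquad E(A|h_K|1_{\mathcal E\cap\mathcal C})\le{}&CE(\|\check\theta\|^pW_*)+CE\{(1+B)W_*1(W>\eta n^{1/2})\}\\
&+Cn^{-1}E\{(1+B)W_*\Lambda^2\}\,E\{(1+\varrho^2)1_{\mathcal G^c}\}.
\end{aligned}
$$

The first term is $O(n^{-p/2})$, by independence and the Marcinkiewicz–Zygmund inequality.

In the second term, one of the finitely many variables $|V_{ij}|,W_1,\ldots,W_K$ exceeds $cn^{1/2}$. Whichever it is, $(1+B)W_*$ can be bounded by a variable that is independent of it and has bounded mean. This is because $W_*$ is at most either of $W_1$ and $W_2$, and the second largest of three nonnegative numbers is at most the sum of any two. Markov's inequality makes the term $O(n^{-p/2})$.

For the third term, apply the same device to each summand in

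$$
\Lambda^2\le C\Big(U_i^2+\sum_jV_{ij}^2+\sum_{k\ge1}W_k^2\Big).
$$

It gives $E\{(1+B)W_*\Lambda^2\}\le C$. For the median version this needs only second moments, and for $B=|U_i|$ it needs $E|U|^3\le C$. By Lemma 4 the third term is also $O(n^{-p/2})$.

*Bias in part* (ii). If $c_*$ is small, the second bound in (5.10) is at most $Cn^{1/2}e^{-K}$. Subadditivity of $x^\alpha$ gives $E\exp(W^\alpha)\le C^{K}$. Hence, by Lemma 4, $P(\mathcal C)\le C^K\exp(-cn^{\alpha/2})$, with $c$ not depending on $c_*$. By the Cauchy–Schwarz inequality, for small $c_*$,

$$
(5.12)\qquad 2^KE\{(\Lambda+\varrho)^21_{\mathcal E^c\cup\mathcal C}\}\le C\exp(-cn^{\alpha/2}).
$$

Together with (5.5), this proves the bias bound.

*Mean absolute error.* Given the bias bounds, it suffices to show that the estimator is within $C\epsilon_n$ of a constant in $L_1$. In part (ii) we take $p=4$ for this purpose. Put $q=\min(p/2,2)$, so that $\epsilon_n=n^{1/q-1}$, and put $\tau_*=\sigma_V^2/(\sigma_U^2+\sigma_V^2)$.

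As a function of $(q_1/n,q_2/n)$, $\hat\tau$ is bounded. It is Lipschitz near the mean of that vector, where it equals $\tau_*$. By (5.1) and [23], the variables $\check\tau$, $\tilde\sigma_{U,2}^2$ and $\tilde\sigma_{V,2}^2$ are thus within $C\epsilon_n$ of their targets in $L_1$. Consequently $\check m$ is within $C\epsilon_n$ of a constant.

Suppose first that $K$ is fixed. The variable

$$
\Delta=n^{-1}+n^{-1}\sum_{m=1}^2|q_m(R)-Eq_m(Y)|+|\varrho^2-E\varrho^2|+|\check\tau-\tau_*|
$$

is independent of $\Lambda$, and $E\Delta\le C\epsilon_n$. At a vertex $y$ of $\Pi$, (5.2) gives

$$
|\hat\tau(y)-\tau_*|+|\check\tau-\tau_*|\le C\min(1,\,n^{-1}\Lambda^2+\Delta).
$$

By Lemma 2,

$$
|h(y)|\le C(\Lambda+\varrho)\min(1,\,n^{-1}\Lambda^2+\Delta)+\Big|\sum c_{lj}(\tau_*)y_{lj}\Big|+C\|\check\theta\| .
$$

The last two terms have $L_2$ norm $O(n^{-1/2})$. Apart from $\check m$, each term of either estimator is bounded by a finite sum of quantities $C(\Lambda+\varrho)|h(y)|$. These have mean $O(\epsilon_n)$, because $\varrho^2\le C+\Delta$ and

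$$
E\{\Lambda^2\min(1,\Lambda^2/n)\}\le n^{1-q}E\Lambda^{2q}\le C\epsilon_n .
$$

In part (ii), apply this argument with only blocks 1 and 2 removed from $R$ and included in $\Lambda$. It covers everything except the summands $k\ge3$ in (2.4). Since $|\Theta^{(k)}-\xi|\le C(W_k+\varrho)$, (5.6) and (5.12) bound the sum of their $L_1$ norms by

$$
C\sum_{k=3}^Kn^{1/2}(Ckn^{-1/2})^{k-1}+C\exp(-cn^{\alpha/2})=O(n^{-1/2}).\qquad∎
$$

5.4. *Proof of Theorem 2.* We first show that

$$
(5.13)\qquad E\{|\xi|\,1(|Q(R)|\le t)\}\le Ct/n\qquad\text{for }t\ge1 .
$$

Since $U=0$, $Q_l(Y_l)$ is a quadratic form in the $V_{lj}$'s, and the coefficient of $V_{l1}V_{l2}$ is $2\kappa/(a_ls_{l1}s_{l2})\ge c$. Replace $V_{l1}$, $V_{l2}$ or both by independent copies. The mixed difference of the four resulting values of $Q_l$ is this coefficient times $(V_{l1}-V_{l1}')(V_{l2}-V_{l2}')$. By the Paley–Zygmund inequality it exceeds a constant in absolute value with probability bounded away from zero. Hence, for some $c>0$, $Q_l(Y_l)$ puts mass at most $1-c$ on every interval of length $c$.

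The Kolmogorov–Rogozin inequality states that a sum of $k$ independent variables with this property puts mass at most $Ctk^{-1/2}$ on every interval of length $t\ge1$. Let $R_m$ be the part of $R$ supported on $\mathcal H_m$, and put

$$
J_m=n^{-1/2}(\|\mathbf Z_1'R_m\|+\|\mathbf Z_2'R_m\|).
$$

Then $EJ_m^3\le C$ and $|\xi|\le Cn^{-1/2}J_2$. Considering the larger of $J_1$ and $J_2$, we obtain from (5.1)

$$
|\xi|\,1(|Q(R)|\le t)\le Cn^{-1/2}\sum_{m=1}^2J_m\,1\Big(\Big|\sum_{l\in\mathcal H}Q_l(Y_l)\Big|\le t+CJ_m^2\Big).
$$

In term $m$, condition on $R_m$ and apply the Kolmogorov–Rogozin inequality to the other half. This proves (5.13).

By (5.10), it remains to bound $E(|\xi h_K|1_{\mathcal E\cap\mathcal C})$. The part where $\varrho>C_1$ is $O(n^{-2})$, exactly as for the first and third terms of (5.11), using (5.8) with $q=2$. If $\varrho\le C_1$, then by (5.2) the event $\mathcal C$ implies $|Q(R)|\le C\Lambda^2$. By (5.7), (5.13) and independence, this part is at most

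$$
Cn^{-1}E\{W_*\Lambda^2|\xi|\,1(|Q(R)|\le C\Lambda^2)\}\le Cn^{-2}E(W_*\Lambda^4)\le Cn^{-2}.
$$

The last step again uses $W_*=\min(W_1,W_2)$. ∎

5.5. *Proof of Theorem 3.*

*Step 1: The two models.* Choose $\alpha<\alpha'<1$; for $\mathcal F_p$, any $\alpha'\in(0,1)$ will do. Following Ingham [10], let $f$ be the probability density proportional to

$$
\prod_{k\ge1}\{\sin(c_kx)/(c_kx)\}^2,\qquad c_k\propto k^{-1/\alpha'},\qquad \sum_kc_k=\tfrac12 .
$$

It is even and bounded. Counting the factors with $c_k|x|\ge2$ shows that $f(x)\le C\exp(-c|x|^{\alpha'})$. Its Fourier transform $\hat f$ is smooth, nonnegative and supported in $[-1,1]$.

Put

$$
f_U(x)=\tfrac13\{f(x-1)+f(x)+f(x+1)\},\qquad b_k(x)=\tfrac14f(x)\cos(3kx).
$$

Let $\sigma^2$ be the variance of $f_U$, and define $\ell>0$ by $3\ell^2=25n\sigma^2$. For $0<\omega\le\frac14$, let

$$
f_V(x)=(1-\omega)f_U(x)+\frac\omega4\sum_{t=0}^1\Big\{f\Big(x-\frac{\ell+t}2\Big)+f\Big(x+\frac{\ell+t}2\Big)\Big\}.
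$$

In model $t\in\{0,1\}$, give $U$ and $V$ the respective densities

$$
(5.14)\qquad f_U(x)+b_5(x+t),\qquad f_V(x)+\omega\,b_6\Big(x-\frac{\ell+t}2\Big)+b_8(x-t).
$$

The perturbations are dominated in absolute value by $f_U$ and $f_V$. Their Fourier transforms vanish near zero, so all their moments, including their integrals, vanish. Thus (5.14) defines centered densities, and $\sigma_U^2=\sigma^2$ in both models. The densities are uniformly bounded, which gives $E|V|\ge c$.

For large $M$, both models lie in $\mathcal F_p$ if $\omega=\varepsilon n^{-p/2}$ with $\varepsilon\le1$. They lie in $\mathcal W_\alpha$ if $\omega=\exp(-\ell^\alpha)$.

*Step 2: The data have the same distribution.* A cluster is $(U+2V_1,U+V_2)$, with characteristic function $\phi_U(t_1+t_2)\phi_V(2t_1)\phi_V(t_2)$. Expand this product using (5.14). A term can be nonzero only if $t_1$, $t_2$ and $t_1+t_2$ lie within $\frac12$, $1$ and $1$, respectively, of $3k_1$, $3k_2$ and $3k_0$, where

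$$
k_1\in\{0,\pm3,\pm4\},\qquad k_2\in\{0,\pm6,\pm8\},\qquad k_0\in\{0,\pm5\}.
$$

This forces $k_0=k_1+k_2$. The only solutions are $(k_1,k_2)=(0,0)$ and $\pm(-3,8)$.

The cluster distribution is therefore $P=P_0+S$. Here $P_0$ is generated by $f_U$ and $f_V$, and $S$ is the image under $(u,v_1,v_2)\mapsto(u+2v_1,u+v_2)$ of the signed density

$$
\omega\,b_5(u+t)\,b_6\{v_1-(\ell+t)/2\}\,b_8(v_2-t).
$$

The map is unchanged by the translation $(-t,t/2,t)$, so $S$ does not depend on $t$.

Now consider the signed measure $\nu_t(\cdot)=E_t\{U_i1(Y_i\in\cdot)\}$. Multiplication by $u$ does not enlarge the support of a Fourier transform, so the same two terms survive. The translation lowers $u$ by $t$, whence $\nu_1-\nu_0=-S$. Since $Eg^2$ and $EU_i^2$ are the same in both models,

$$
(5.15)\qquad \mathrm{MSE}_i^{(1)}-\mathrm{MSE}_i^{(0)}=2\omega\iiint\Gamma_n(u+2v_1,u+v_2)\,b_5(u)b_6(v_1)b_8(v_2)\,du\,dv_1\,dv_2,
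$$

where

$$
\Gamma_n(x)=E\{g(\ell+x_1,x_2;Y_{-i})-g(\ell,0;Y_{-i})\}.
$$

The first two arguments of $g$ are the responses in cluster $i$, and $Y_{-i}$ denotes the other clusters. Subtracting the value at $x=0$ is permitted because $S$ has total mass zero.

*Step 3: The limit of $\Gamma_n$.* Apply Lemma 1 with $\mathcal H$ consisting of all clusters but $i$. On $\mathcal E$, the difference defining $\Gamma_n$ is at most $C\|x\|$, by Lemma 2. The complement contributes $O\{(n^{1/2}+\|x\|)e^{-cn}\}$.

Let $P_*$ be the cluster distribution when $U$ and $V$ both have density $f_U$. It does not depend on $n$, and it is within $C\omega$ of $P$ in total variation. We may therefore draw $Y_{-i}$ from $P_*$, at a further cost of $O(n\omega\|x\|)$.

For this design $a_l=5/4$, $\bar y_l=(y_{l1}+4y_{l2})/5$ and $\kappa=2+O(n^{-1})$. Also

$$
q_{1l}=(y_{l1}-y_{l2})^2/5,\qquad q_{2l}=y_{l1}^2/4+y_{l2}^2 .
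$$

Fix $x$, and let $y=(\ell+x_1,x_2;Y_{-i})$. The last term of (5.1) is $O_p(1)$, so

$$
20\,Q(y)=\sum_{l\ne i}(-3Y_{l1}^2+12Y_{l2}^2+16Y_{l1}Y_{l2})-3\ell^2+2\ell(8x_2-3x_1)+O_p(1).
$$

Each summand has mean $25\sigma^2$. By the choice of $\ell$ and the central limit theorem,

$$
10\,Q(y)/\ell\ \to\ 8x_2-3x_1+G
$$

in distribution, jointly at $x$ and at $0$, where $G$ is a centered, nondegenerate normal variable.

Furthermore, $\hat\sigma_V^2\to8\sigma^2/3$ and $\hat\tau\to1$ in probability, and $\bar y_i=\ell/5+O(1)$. By Lemma 2,

$$
\sum c_{lj}(\hat\tau)y_{lj}=\sum c_{lj}(1)y_{lj}+O(|\hat\tau-1|\,n^{-1/2}\|y\|)=o_p(1).
$$

It follows that

$$
g(y)=\frac{3\,Q(y)_+}{8n\sigma^2}\cdot\frac\ell5+o_p(1)\ \to\ \tfrac1{16}(8x_2-3x_1+G)_+
$$

in distribution. Put $H(s)=E(s+G)_+$. Bounded convergence on $\mathcal E$, followed by dominated convergence in (5.15), gives

$$
(5.16)\qquad \mathrm{MSE}_i^{(1)}-\mathrm{MSE}_i^{(0)}=\omega\{I/8+o(1)+O(n\omega)\},
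$$

where

$$
I=\iiint H(5u-6v_1+8v_2)\,b_5(u)b_6(v_1)b_8(v_2)\,du\,dv_1\,dv_2 .
$$

*Step 4: $I\ne0$.* The image of $b_5\otimes b_6\otimes b_8$ under $5u-6v_1+8v_2$ has Fourier transform

$$
\psi(\lambda)=\hat b_5(5\lambda)\,\hat b_6(6\lambda)\,\hat b_8(8\lambda),\qquad \hat b_k(\lambda)=\tfrac18\{\hat f(\lambda-3k)+\hat f(\lambda+3k)\}.
$$

This function is smooth and nonnegative, is positive at $\lambda=3$, and has compact support not containing zero. The density of the image is thus the second derivative of a Schwartz function with transform $-\psi(\lambda)/\lambda^2$. Since $H''$ is the density of $G$, two integrations by parts and Parseval's identity give

$$
I=-\frac1{2\pi}\int\lambda^{-2}\psi(\lambda)\exp(-\tfrac12\lambda^2EG^2)\,d\lambda<0 .
$$

For $\mathcal F_p$ we have $n\omega\le\varepsilon$, and we take $\varepsilon$ small. For $\mathcal W_\alpha$ we have $n\omega\to0$. In both cases (5.16) is at least $c\omega$ in absolute value, which proves the theorem. ∎
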